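# Minimax Rates for Nonlinear Factor Models with Unknown Smooth Links, from Noisy to Noiseless Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately an $n\times T$ matrix of fixed rank can be recovered from $M$ entries observed through an unknown increasing link of smoothness $s>1$, with noise of level $\sigma$. Let $N=n+T$. For random factors and loadings, every $M\ge N\log^{10}N$ and every $\sigma\in[0,1]$, the minimax root mean squared error is, up to logarithmic factors,
$$\sigma\sqrt{\frac NM}+\sqrt{\frac{\sigma N}{M^{s+1}}}+\frac N{M^{s+1}} .$$
Thus an unknown link costs nothing in rate until $\sigma$ falls below $M^{-s}$. Without noise, exact recovery is impossible, yet the matrix can be recovered $M/N$ times more accurately than the link can be interpolated. For $\sigma^2\le N/M$, a range containing both phase transitions, a polynomial-time algorithm with no warm start attains the rate. The proof shows that nearly tied responses give a well-conditioned system of equations for the factors as soon as their number slightly exceeds the number of unknowns.

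## 1 Introduction

A factor model summarizes a large panel by a few latent variables. The linear model $y_{it}=b_i^\top f_t+u_{it}$ is well understood. From $M$ random entries, the matrix $X^*=(b_i^\top f_t)$ can be estimated with error of order $\sigma\sqrt{N/M}$, and it can be recovered exactly when $\sigma=0$ (Candès and Recht, 2009; Keshavan et al., 2010).

Chao, Gökhan, Etesami and Habibnia (2026) study the nonlinear model
$$y_{it}=\phi^*(b_i^\top f_t)+u_{it},\tag{1}$$
where $\phi^*$ is an unknown increasing function in a reproducing kernel Hilbert space (RKHS). They analyze block coordinate descent for noiseless and noisy data. Their theorems start near the truth, and their error bounds contain a bias radius that is not shown to be small. The question behind their analysis therefore remains: what does it cost not to know the link?

For noiseless data one might expect exact recovery, as in matrix completion. One might instead expect error $M^{-s}$, the accuracy of interpolating the link from $M$ points. Neither is correct. Up to logarithms, the answer is as follows.

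| Noise level | Minimax error | Complete $n\times n$ panel |
|---|---|---|
| $M^{-s}\le\sigma\le1$ | $\sigma\sqrt{N/M}$ | $\sigma n^{-1/2}$ |
| $N/M^{s+1}\le\sigma\le M^{-s}$ | $\sqrt{\sigma N/M^{s+1}}$ | $\sigma^{1/2}n^{-s-1/2}$ |
| $\sigma\le N/M^{s+1}$ | $N/M^{s+1}$ | $n^{-2s-1}$ |

Near ties explain the last line. About $\lambda M^2$ pairs of responses lie within distance $\lambda$ of each other. For such a pair, the difference of the latent entries equals the response gap times a slope of the inverse link. That slope can be learned to accuracy $M^{1-s}$, so the pair gives an equation with error $\lambda M^{1-s}$. Collecting $N$ equations requires $\lambda\approx N/M^2$.

The main difficulty is to prove that these equations are well conditioned. They are selected by the same latent variables that they must determine, at scales as small as $N^{-3}$.

## 2 Related Work

**Nonlinear Factor Models.** Chen et al. (2021) and Huang and Gu (2026) treat known links. For unknown nonlinearities, Ganti et al. (2015), Lee et al. (2021) and Feng (2023) estimate the mean matrix. Chao et al. (2026) is the closest work. We know of no published minimax theory for the latent matrix as the noise vanishes.

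**Recovery from Order.** Transforming responses to make a matrix low rank goes back to Kruskal and Shepard (1974), and our initialization uses that idea. Arias-Castro (2017) and Ellenberg and Jain (2019) give rates for ordinal embedding. The latter also count near ties to obtain a lower bound. Nguyen et al. (2011) observe mean squared error of order $M^{-4}$ in simulations when a vector is reconstructed from the order of $M$ known linear measurements. These methods do not exploit smoothness of the link.

**Differencing.** Removing an unknown function by differencing nearby observations is classical; see Yatchew (1997) and, for index models, Ahn et al. (2018). There the regressors are observed and the parameter has fixed dimension.

**Our Contributions.** We prove upper and lower bounds, matching up to logarithms, for every smoothness $s>1$ and every $\sigma\in[0,1]$. They cover complete and random observation, and both Hölder balls and Sobolev RKHS balls. We also prove a global stability theorem: every admissible model that fits the observed means is close to the truth.

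## 3 Model & Algorithm

### 3.1 The Data Generation Process

We observe (1) for $e=(i,t)\in\Omega\subset[n]\times[T]$. The loadings, factors, sampling and noise are mutually independent.

**Assumption 1.** The rank $r\ge2$ is fixed. The $b_i$ are i.i.d. from $\mu$ and the $f_t$ are i.i.d. from $\nu$. These laws are supported on strictly convex bodies $K_\mu,K_\nu$ in the unit ball of $\mathbb R^r$, on which they have positive Lipschitz densities. Neither body has the origin on its boundary.

**Assumption 2.** Each entry belongs to $\Omega$ independently with probability $p=M/(nT)\le1$, where $M\ge N\log^{10}N$. The $u_e$ are i.i.d., centered and $\sigma$-sub-Gaussian, with $0\le\sigma\le1$.

Complete observation is the case $p=1$. The laws $\mu,\nu$ are unknown.

### 3.2 Problem Setting

**Link Function.** Fix $s>1$, $0<\xi<\Xi$ and $L>0$, and put $m=\lceil s\rceil-1$. Let $|\phi|_s$ be the Hölder seminorm of $\phi^{(m)}$ with exponent $s-m$. For integer $s$, it may instead be the Sobolev seminorm $\|\phi^{(s)}\|_{L^2(\mathbb R)}$. The results hold for both choices unless stated otherwise.

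**Assumption 3.** The link $\phi^*$ belongs to $\Phi_s=\{\phi:\ \xi\le\phi'\le\Xi,\ |\phi(0)|\le L,\ |\phi|_s\le L\}$.

**Notation.** For $n\times T$ matrices, set
$$\langle A,B\rangle=\frac1{nT}\sum_eA_eB_e,\qquad \|A\|^2=\langle A,A\rangle,\qquad \|A\|_\Omega^2=\frac1M\sum_{e\in\Omega}A_e^2 .$$
The norms $\|A\|_{\rm op}$ and $\|A\|_*$ are the spectral and nuclear norms of $A/\sqrt{nT}$, and $\|A\|_\infty=\max_e|A_e|$. Vectors indexed by rows or columns carry the root mean square norm.

The scale of $X^*$ can be absorbed into the link, so we measure error by
$$\operatorname{err}(X)=\big\|\,X/\|X\|-X^*/\|X^*\|\,\big\| .$$
By Wedin's theorem this also controls the errors of the loading and factor spaces.

Let $P_X^\perp A=(\mathrm{Id}-\Pi_U)A(\mathrm{Id}-\Pi_V)$, where $\Pi_U,\Pi_V$ project onto the leading $r$ left and right singular vectors of $X$. Write $P^\perp=P^\perp_{X^*}$. Its kernel is the tangent space
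$$\mathcal T=\{(\dot b_i^\top f_t+b_i^\top\dot f_t)_{i,t}:\ \dot b_i,\dot f_t\in\mathbb R^r\}.$$
Let $I=\{b^\top f: b\in\operatorname{int}K_\mu,\ f\in\operatorname{int}K_\nu\}$.

Constants $c,C$ depend only on $r,\mu,\nu,s,\xi,\Xi,L$, and $\tilde O$ hides a factor $(\log N)^C$. "With high probability" means with probability tending to one as $N\to\infty$. This convergence and all $o(1)$ terms are uniform in the remaining parameters, including $\phi^*$.

### 3.3 The Loss Function

Choose a width $\lambda$ with
$$\lambda_-:=\frac{N\log^4N}{M^2}\le\lambda\le\lambda_+:=\frac1{M\log N},$$
and let $h$ be the least multiple of $\lambda$ that is at least $\log^2N/M$. The intervals $[j\lambda,(j+1)\lambda)$ are *cells*, and the intervals $[jh,(j+1)h)$ are *bins*.

**Ties.** A *pair* $k=(e,e')$ is an ordered pair of observed entries in different rows and different columns. It is a *tie* if $y_e$ and $y_{e'}$ lie in the same cell.

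**Anchors.** Color each row and column by its index modulo 5. *Block* $a$ consists of the observed entries whose row and column both have color $a$. Let $a(k)$ be the smallest color absent from the four indices of $k$.

Cut each bin into $2m+1$ equal parts. The bin is *$a$-anchored* if each of its $m+1$ odd-numbered parts contains a response from block $a$. Its *anchors* are the lexicographically first such entries, one per odd part. Let $\mathcal K$ be the set of ties $k$ whose bin is $a(k)$-anchored.

For a matrix $A$ and $k=(e,e')\in\mathcal K$, let $P$ be the polynomial of degree at most $m$ satisfying $P(y_{e''})=A_{e''}$ at those anchors $e''$. Define linear maps
$$(DA)_k=A_e-A_{e'},\qquad (SA)_k=P(y_e)-P(y_{e'}),$$
and the inner product $\langle z,z'\rangle_{\mathcal K}=(\lambda M^2)^{-1}\sum_{k\in\mathcal K}z_kz'_k$. The polynomial $P$ is a local estimate of the inverse link, and the loss is $\|DX-SX\|_{\mathcal K}^2$.

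### 3.4 Algorithm

Consider the functions on $[-L-\Xi-1,L+\Xi+1]$ with slopes in $[1/\Xi,1/\xi]$ and $|g(0)|\le L/\xi$. Piecewise linear members form a uniform $C/\log\log N$-net $\mathcal G$ of polylogarithmic size. Put $R=2\Xi/\xi$, and let $\gamma>0$ be a sufficiently small constant.

**Algorithm 1.**

1. *Initialization.* For $g\in\mathcal G$, let $Y_g$ have entries $g(y_e)/p$ on $\Omega$ and zero elsewhere. Choose $g$ minimizing the $(r+1)$-st singular value of $Y_g$. Let $X_0$ be the best rank-$r$ approximation of $Y_g$, with entries clipped to $[-R,R]$.
2. For $l=0,\dots,\lceil\log^2N\rceil$, update the link by computing $SX_l$. Then let $X_{l+1}$ minimize
$$\|DX-SX_l\|_{\mathcal K}^2+\gamma\|P_{X_l}^\perp X\|_*\quad\text{subject to}\quad \|X\|_\infty\le R,\quad \langle X_0,X\rangle=\|X_0\|^2 .$$
3. Output the last iterate $\hat X$.

Each update is a convex program, and solving it to additive accuracy $M^{-2s-4}$ suffices. The running time is polynomial in $N$.

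## 4 Theoretical Results

Assumptions 1–3 are in force throughout. The first lemma identifies the model, both globally and to first order.

**Lemma 1.** Suppose that $\eta(b^\top f)=A(b)^\top V(f)+b^\top G(f)$ almost everywhere on $K_\mu\times K_\nu$, where $A,V,G$ are square integrable and $\mathbb R^r$-valued. Then $\eta(x)=c_0+c_1x$ almost everywhere on $I$. Moreover, $c_0=0$ if $V(f)=f$, or if $G=0$ and $c_1\ne0$.

Lemmas 2–5 and Proposition 1 assume $\sigma^2\le N/M$ and hold with high probability. Their proofs are in Appendix A.

**Lemma 2 (Initialization).** There is $t\in[\xi/\Xi,\Xi/\xi]$ with $\|X_0-tX^*\|=o(1)$. The same conclusion holds uniformly for every $X$ of rank at most $r$ with $\|X\|_\infty\le1$ such that $\|\phi(X)-\phi^*(X^*)\|_\Omega\le1/\log N$ for some $\phi\in\Phi_s$.

**Lemma 3 (Link update).** For any fixed compact $J\subset I$, every bin meeting $\phi^*(J)$ is anchored in all five colors. For every $A$,
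$$\|SA\|_{\mathcal K}^2\le C\lambda M\|A\|_\Omega^2 .$$

The next lemma is the main step. At $\lambda=\lambda_-$ it uses only about $N\log^4N$ ties.

**Lemma 4 (Curvature).** If $\|\Delta\|_\infty\le2R$ and $W=P^\perp\Delta$ satisfies $\|W\|_*\le1$, then
$$\|D\Delta\|_{\mathcal K}^2\ge c\|\Delta\|^2-C\langle\Delta,X^*\rangle^2-\big(C\|W\|_*^{1/3}+o(1)\big)\|W\|_* .$$

Put $\bar\sigma=3\sigma\sqrt{\log N}$ and
$$\Gamma^2=(\bar\sigma+\lambda h^{s-1})^2\,\frac{N\log N}{\lambda M^2}+\bar\sigma^4\log^2N .$$
Both $\bar\sigma$ and $\Gamma$ tend to zero.

**Lemma 5 (Residual).** The vector $\varrho=(S-D)X^*$ satisfies $\|\varrho\|_{\mathcal K}=o(1)$. For every $\Delta$,
$$|\langle D\Delta,\varrho\rangle_{\mathcal K}|\le\Gamma\|\Delta\|+o(1)\|P^\perp\Delta\|_* .$$

**Lyapunov-based Analysis.** Let $t_0=\|X_0\|^2/\langle X_0,X^*\rangle$ and $\Delta_l=X_l-t_0X^*$. For a suitable constant $c_*>0$, define
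$$\mathcal V_l=c_*\|\Delta_l\|^2+\tfrac\gamma2\|P^\perp\Delta_l\|_* .$$

**Proposition 1.** We have $\mathcal V_1=o(1)$, and $\mathcal V_{l+1}\le\frac12\mathcal V_l+C\Gamma^2$ for all $l\ge1$. Consequently $\operatorname{err}(\hat X)\le C\Gamma$.

### 4.1 Noiseless Observation

**Theorem 1.** Let $\sigma=0$ and $\lambda=\lambda_-$. With high probability, Algorithm 1 satisfies
$$\operatorname{err}(\hat X)\le C\,\frac{N\log^{2s}N}{M^{s+1}} .$$
For any fixed compact $J\subset I$, the anchor polynomials computed from $\hat X$ approximate $t_0(\phi^*)^{-1}$ in $L^2(\phi^*(J))$ with error $\tilde O(M^{-s})$.

The next result does not depend on an algorithm. Call $(\phi,X)$ *admissible* if $\phi\in\Phi_s$, $\operatorname{rank}X\le r$ and $\|X\|_\infty\le1$.

**Theorem 2.** With high probability, every admissible $(\phi,X)$ satisfies
$$\operatorname{err}(X)=\tilde O\big(\|\phi(X)-\phi^*(X^*)\|_\Omega+M^{-s}\big).$$
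For the Hölder class, every admissible $(\phi,X)$ with $\phi(X)=\phi^*(X^*)$ on $\Omega$ satisfies $\operatorname{err}(X)=\tilde O(N/M^{s+1})$.

Both theorems are proved in Appendix A.7.

### 4.2 Noisy Observation Setting

Define
$$\mathcal R=\sigma\sqrt{N/M}+\sqrt{\sigma N/M^{s+1}}+N/M^{s+1}.$$

**Theorem 3 (Minimax rate).**

(i) If $\sigma^2\le N/M$, let $\lambda$ be the point of $[\lambda_-,\lambda_+]$ nearest to $\sigma M^{s-1}$. Then Algorithm 1 has error $\tilde O(\mathcal R)$ with high probability.

(ii) If $\sigma^2\ge N/M$, least squares over admissible $(\phi,X)$ has error $\tilde O(\mathcal R)$ with high probability.

(iii) For $N(0,\sigma^2)$ noise, every $\sigma\in[0,1]$ and all large $N$,
$$\inf_{\tilde X}\ \sup_{\phi^*\in\Phi_s}\ \mathbb P\Big(\operatorname{err}(\tilde X)\ge c\,\mathcal R\,(\log N)^{-(s+1)/2}\Big)\ge c .$$
The infimum is over all estimators, including those that know $\mu,\nu$ and $\sigma$.

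The proof is in Appendix B.

## 5 Conclusion

An unknown smooth link changes the rate of matrix completion only below noise level $M^{-s}$, and it leaves an error floor of order $N/M^{s+1}$.

The results have several limits. They are asymptotic, for fixed rank and random factors, and the bounds differ by logarithms. For $\sigma^2>N/M$ we do not give a polynomial-time algorithm. The width $\lambda$ uses $\sigma$ and $s$, and the permissible size of $\gamma$ depends on $\mu$ and $\nu$. We do not analyze the gradient iteration of Chao et al., and their conjecture about its projections is not addressed.

# Appendix

## A Helper Lemmas

By symmetry assume $n\ge T$. Then $T\ge M/N\ge\log^{10}N$. We call rows and columns *vertices*. A vertex $v$ has latent vector $z_v$ and weight $w_v$, equal to $1/n$ for rows and $1/T$ for columns. Let $\omega$ be the indicator matrix of $\Omega$, and $\mathbf 1$ the all-ones matrix.

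**Densities.** For continuous $\psi$ and $f\ne0$, the image of the measure $\psi\mu$ under $b\mapsto b^\top f$ has a density $R_\psi(x,f)$. It equals $|f|^{-1}$ times an integral over a hyperplane section of $K_\mu$. Hence
$$|R_\psi(x,f)|\le C\|\psi\|_\infty/|f| .\tag{2}$$
By strict convexity, $R_\psi$ is jointly continuous in $x$, in $f\ne0$, and in any parameter on which $\psi$ depends continuously. If $\psi$ is Lipschitz, the density of $\psi\mu$ has bounded variation, so $R_\psi(\cdot,f)$ has total variation at most $C_\psi/|f|$. The same holds with $\mu$ and $\nu$ exchanged.

Since $r\ge2$, we have for $\delta\le1/2$
$$\mathbb E|z_v|^{-1}\le C,\qquad \mathbb E\big[\min(1,\delta/|z_v|)/|z_v|\big]\le C\delta\log(1/\delta).\tag{3}$$
Thus $b^\top f$ has a bounded density $p_X$ of bounded variation.

Every $x\in I$ is a product of two nonzero interior points; for $x=0$ this uses $r\ge2$. So $I$ is an open interval. On each compact subset of $I$, the density of $b^\top f$ restricted to $\{|b|,|f|\ge c\}$ is bounded below, for some $c>0$.

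**Typical events.** The following hold with high probability.

- **(E1)** Every vertex lies in between $Mw_v/2$ and $2Mw_v$ observed entries, and $\|\omega/p-\mathbf 1\|_{\rm op}=o(1)$. For each fixed bounded $\varphi$, $\max_i|T^{-1}\sum_t(\omega_{it}/p-1)\varphi(f_t)|=o(1)$, and likewise for columns.
- **(E2)** Every vertex has $|z_v|\ge w_v^{2/3}$, and $\sum_vw_v/|z_v|\le C$.
- **(E3)** The body $K_\mu$ splits into $n$ sets of mass $1/n$, the $i$-th lying within $o(1)$ of $b_i$, uniformly in $i$. Likewise for $K_\nu$.

Event (E1) follows from the scalar and matrix Bernstein inequalities. Event (E2) follows from a union bound and the law of large numbers. Event (E3) is convergence in the ∞-transportation distance (García Trillos and Slepčev, 2015). It identifies vectors and matrices isometrically with step functions.

By (E3), the empirical second moment matrices are well conditioned. Hence the $r$ nonzero singular values of $X^*/\sqrt{nT}$ are at least $c$, and $\|P^\perp A\|_\infty\le C\|A\|_\infty$. Also every $\Delta\in\mathcal T$ has a representation with $\|\dot b\|+\|\dot f\|\le C\|\Delta\|$.

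If $t\asymp1$ and $\delta=\|X-tX^*\|$ is small, Wedin's theorem shows that the projections of $X$ and $X^*$ differ by $O(\delta)$. Therefore
$$\|P_X^\perp X^*\|_*\le C\delta^2,\qquad \|(P_X^\perp-P^\perp)A\|_*\le C\delta\|A\|,\tag{4}$$
and $\|P^\perp X\|_*\le C\delta^2$ if $\operatorname{rank}X\le r$.

In this appendix $\sigma^2\le N/M$. With high probability all $|u_e|\le\bar\sigma$. Conditioning on this event leaves the noise i.i.d., and centering is not used here. We therefore assume $|u_e|\le\bar\sigma$ surely.

**Concentration of ties.** A pair $k$ has four *slots*, holding vertices $(k_1,k_2,k_3,k_4)=(i,t,i',t')$. Slots 1 and 2 are *partners*, as are slots 3 and 4. Let $1_k$ indicate that $k$ is a tie and that its four vertices satisfy $|z_v|\ge w_v^{2/3}$. Let $\mathbb E_\iota$ integrate out the latent vector in slot $\iota$.

**Lemma 6.** Let $\psi_k$ be a function of the four latent vectors of $k$, bounded by a constant. Let $\alpha,\beta$ be slots, possibly equal, and let $\iota\notin\{\alpha,\beta\}$. With high probability, for all vectors $x,x'$,
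$$\frac1{\lambda M^2}\Big|\sum_k\big(\psi_k1_k-\mathbb E_\iota[\psi_k1_k]\big)x_{k_\alpha}x'_{k_\beta}\Big|\le o(1)\|x\|\|x'\| .$$
Also, with high probability every bin contains at most $CMh$ responses.

*Proof.* Condition on the noise and on an $\Omega$ with the degrees in (E1). Label each row 1 or 3, and each column 2 or 4, independently and uniformly. Keep a pair if each of its vertices bears the label of its slot, which has probability $1/16$. By Jensen's inequality it suffices to bound the expected norm for each fixed labeling. The four slots then use disjoint sets of vertices.

Let $q=\lceil\log N\rceil$. For at most $N$ independent nonnegative variables, Rosenthal's inequality gives
$$\Big\|\sum_jY_j\Big\|_{L^q}\le2\sum_j\mathbb EY_j+Cq\max_j\|Y_j\|_{L^q}\tag{5}$$
(Boucheron et al., 2013, Chapter 15). To count the ties through prescribed vertices, apply (5) conditionally to each remaining slot in turn, as in Giné et al. (2000). Each such slot is either summed and integrated out, or frozen at the cost of a factor $Cq$.

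Given one entry of a tie, the other latent entry must lie in an interval of length at most $\lambda/\xi$. Put $d_v=\lambda M^2w_v$. By (2), the bound on $p_X$ and the truncation, the resulting conditional expected counts are bounded as follows.

| Slots summed and integrated out | Bound |
|---|---|
| None | $1$ |
| One slot, or two partners | $C\lambda M$ |
| Two non-partners, with $v,v'$ fixed | $C\lambda M^2w_vw_{v'}^{1/3}\le Cd_vT^{-1/3}$ |
| Three slots, with $v$ fixed | $Cd_v$ |

Let $\theta=N/(\lambda M^2)+N/M+T^{-1/3}$, so that $q^3\theta\to0$. Write $\deg(v)$ and $\deg(v',v)$ for the sums of $1_k$ over pairs containing the indicated vertices. We obtain
$$\|\deg(v',v)\|_{L^q}\le Cq^2\theta d_v,\qquad \|\deg(v)\|_{L^q}\le Cd_v(1+q^3\theta)\le Cd_v .$$
Maximizing over at most $N^2$ choices increases an $L^q$ norm by a factor of at most $e^2$.

For a vertex $j$ in slot $\iota$, define the matrix
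$$H_j(v,v')=(d_vd_{v'})^{-1/2}\sum_{k:\,k_\iota=j,\ k_\alpha=v,\ k_\beta=v'}\psi_k1_k .$$
The norm of the bilinear form is the ordinary spectral norm $\|\sum_j(H_j-\mathbb E_\iota H_j)\|_2$. Given the other slots, the $H_j$ are independent. Symmetrization and the matrix Khintchine inequality (Tropp, 2015, Theorem 4.1.1) bound its expectation by
$$C\sqrt{\log N}\ \mathbb E\max\Big(\Big\|\sum_jH_jH_j^\top\Big\|_2,\Big\|\sum_jH_j^\top H_j\Big\|_2\Big)^{1/2}.$$
Each of these two matrices has absolute row sums at most
$$C\max_v\frac{\deg(v)}{d_v}\cdot\max_{j,v}\frac{\deg(j,v)}{d_v}.$$
The expected norm is therefore at most $C(q^3\theta)^{1/2}\to0$.

For the number of responses in a bin, apply the same truncation and (5) to the two slots of an entry. The $L^q$ norm is at most $C(Mh+qMhT^{-1/3}+q^2)\le CMh$. Markov's inequality and a union bound over the $O(M)$ bins finish the proof. ∎

**Lemma 7.** Let $\Lambda$ be either $\omega/p$ or the matrix with entries $\frac{nT}{\lambda M^2}\#\{e':(e,e')\text{ is a tie}\}$. With high probability, $\langle\Lambda,|W|\rangle\le C\|W\|_*$ for all $W$. If also $\|W\|_\infty\le C$, then
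$$\langle\Lambda,W\circ W\rangle\le\big(C\|W\|_*^{1/3}+o(1)\big)\|W\|_* .$$
Here $|W|$ and $\circ$ act entrywise.

*Proof.* For nonnegative vectors $x,x'$ with means $\bar x,\bar x'$, we claim
$$\langle\Lambda,xx'^\top\rangle\le C\bar x\bar x'+o(1)\|x\|\|x'\|.$$
For $\omega/p$ this follows from (E1). For the tie matrix, apply Lemma 6 with $(\alpha,\beta,\iota)=(1,2,3)$. By (2) and (E2), its conditional expectation is entrywise at most $C\omega/p$, which gives the claim.

The singular value decomposition gives $|W_{it}|\le x_ix'_t$ with $\|x\|^2=\|x'\|^2=\|W\|_*$. This proves the first assertion. For the second, use
$$W_{it}^2\le x_ix'_t\big(\delta^2+C1\{x_i>\delta\}+C1\{x'_t>\delta\}\big).$$
The mean of $x_i1\{x_i>\delta\}$ is at most $\|x\|^2/\delta$. Take $\delta=\|W\|_*^{1/6}$. ∎

Taking $W=\mathbf 1$ shows that $|\mathcal K|\le C\lambda M^2$. The degree bounds give $\|\Delta\|_\Omega\le C\|\Delta\|$ on $\mathcal T$. Hence, whenever $\|\Delta\|_\infty\le2R$,
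$$\|\Delta\|_\Omega^2\le C\big(\|\Delta\|^2+\|P^\perp\Delta\|_*\big).\tag{6}$$

### A.1 Proof of Lemma 1

Take $\varphi\in C_c^\infty(\operatorname{int}K_\mu)$ and set
$$m_\varphi(f)=|f|^{-2}\int\eta(b^\top f)\sum_j\partial_j^2\varphi(b)\,db .$$
For almost every $f$,
$$\int\eta(b^\top f)\,\partial_j\partial_{j'}\varphi(b)\,db=f^{(j)}f^{(j')}m_\varphi(f),$$
where $f^{(j)}$ denotes a coordinate. For smooth $\eta$ this is integration by parts, and the general case follows by approximation.

By hypothesis, the left side lies in the span of the $r$ coordinates of $V$. Unless $m_\varphi=0$ almost everywhere, the right side gives $r(r+1)/2>r$ linearly independent functions. So $m_\varphi=0$ almost everywhere.

Using a countable dense family of $\varphi$, we conclude that $\eta$ is affine on the interval $f^\top\operatorname{int}K_\mu$ for almost every $f$. These open intervals cover $I$, so $\eta$ is affine on $I$.

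If $V(f)=f$, project the identity off the linear functions in both variables. A nonzero constant is not linear, so $c_0=0$. If $G=0$ and $c_0c_1\neq0$, the kernel $c_0+c_1b^\top f$ has rank $r+1$, a contradiction. ∎

### A.2 Proof of Lemma 2

Let $\mathcal E$ be the compact family of functions on $[-1,1]$ with slopes in $[\xi/\Xi,\Xi/\xi]$ and $|\eta(0)|\le2L/\xi$.

Suppose $\eta\in\mathcal E$, $\operatorname{rank}X\le r$ and $\|X-\eta(X^*)\|_{\rm op}=o(1)$. By (E3), the kernel $\eta(b^\top f)$ has $(r+1)$-st singular value $o(1)$. Compactness and Lemma 1 then give $\sup_{x\in I}|\eta(x)-tx|=o(1)$ for some $t\in[\xi/\Xi,\Xi/\xi]$. Since $X-tX^*$ has rank at most $2r$, it follows that $\|X-tX^*\|=o(1)$.

It remains to find $\eta$ in the two cases. For each $\delta>0$, finitely many polynomials approximate all of $\mathcal E$ to within $\delta$. A polynomial in $X^*$, applied entrywise, is a bounded sum of rank-one matrices with bounded factors. Hence (E1) gives, uniformly on $\mathcal E$,
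$$\|\omega\circ\eta(X^*)/p-\eta(X^*)\|_{\rm op}=o(1).$$
As $\bar\sigma\to0$, we get $\|Y_g-g(\phi^*(X^*))\|_{\rm op}=o(1)$ for all $g\in\mathcal G$. Some $g$ is within $o(1)$ of $(\phi^*)^{-1}$, so the selected $Y_g$ is within $o(1)$ of its rank-$r$ truncation in operator norm. Take $\eta=g\circ\phi^*$ for the selected $g$. Clipping only reduces the distance to $tX^*$.

In the second case take $\eta=\phi^{-1}\circ\phi^*$, so that $\|X-\eta(X^*)\|_\Omega=o(1)$. For an approximating polynomial $P$, the matrix $A=X-P(X^*)$ has bounded rank and entries. So does $A\circ A$, and therefore
$$\|A\|_\Omega^2-\|A\|^2=\langle\omega/p-\mathbf 1,A\circ A\rangle=o(1).$$
Letting $\delta\to0$ gives $\|X-\eta(X^*)\|=o(1)$. ∎

### A.3 Proof of Lemma 3

We use Suen's inequality (Janson, 1998, Theorem 3). For indicators $Y_e$ with a dependency graph, let $m_1=\sum_e\mathbb EY_e$, $m_2=\sum_{\{e,e'\}:\,e\sim e'}\mathbb EY_eY_{e'}$ and $m_3=\max_e\sum_{e'\sim e}\mathbb EY_{e'}$. Then
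$$\mathbb P\Big(\sum_eY_e=0\Big)\le\exp\Big(-\min\Big\{\frac{m_1^2}{8m_2},\frac{m_1}{6m_3},\frac{m_1}2\Big\}\Big).$$

Condition on $\Omega$ and the noise. Fix a block and one part of a bin meeting $\phi^*(J)$. For $e=(i,t)$ in the block, let $Y_e$ indicate that $y_e$ lies in this part and $|b_i|,|f_t|\ge c$. Join entries that share a vertex.

The block has order $M$ entries, $\mathbb EY_e\asymp h$, and $\mathbb EY_eY_{e'}\le Ch^2$ by (2). So $m_1\asymp Mh$, $m_2\le C(Mh)^2/T$ and $m_3\le CMh/T$. The part is empty with probability at most $e^{-c\log^2N}$. A union bound proves the first claim.

Anchors are separated by at least $ch$. Lagrange's formula therefore gives
$$|(SA)_k|\le C(\lambda/h)\max_{\text{anchors }e''}|A_{e''}| .\tag{7}$$
By Lemma 6, a bin contains at most $C(Mh)^2$ ties. Thus
$$\|SA\|_{\mathcal K}^2\le\frac{C(Mh)^2}{\lambda M^2}\cdot\frac{\lambda^2}{h^2}\sum_{e\in\Omega}A_e^2=C\lambda M\|A\|_\Omega^2 .\qquad∎$$

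### A.4 Proof of Lemma 4

*Step 1: the population tie measure.* For $z=(z_1,\dots,z_4)$, let $\Psi(z)=\sum_{\alpha=1}^4\prod_{\beta\ne\alpha}|z_\beta|^2$. For continuous $\chi:\mathbb R\to[0,1]$, define $\pi_\chi$ by
$$\int\psi\,d\pi_\chi=\int\chi(x)\,p_X(x)^2\,\mathbb E_x[\Psi\psi]\,dx .$$
Under $\mathbb E_x$, the pairs $(z_1,z_2)$ and $(z_3,z_4)$ are independent, each with law $\mu\otimes\nu$ conditioned on having product $x$.

Fix a continuous $\psi$, slots $\alpha,\beta$, and one of the four terms $\Psi_0$ of $\Psi$. At least two slots lie outside $\{\alpha,\beta\}$. So we can choose $\iota\notin\{\alpha,\beta\}$ such that the squared norm of its partner is a factor of $\Psi_0$. This factor cancels the singularity in (2).

Consequently, integrating out slot $\iota$ from the $\Psi_0$ part of $\psi\pi_\chi$ leaves a *continuous* density $G$ with respect to the product law of the other three slots.

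*Step 2: population curvature.* For $\dot b\in L^2(\mu;\mathbb R^r)$ and $\dot f\in L^2(\nu;\mathbb R^r)$, put
$$\Delta(b,f)=\dot b(b)^\top f+b^\top\dot f(f),\qquad Q_\chi(\dot b,\dot f)=\int\big(\Delta(z_1,z_2)-\Delta(z_3,z_4)\big)^2d\pi_\chi .$$
Expanding the square gives finitely many terms $\int\psi(z)\,x(z_\alpha)x'(z_\beta)\,d\pi_\chi$, where $x,x'$ are coordinates of $\dot b$ or $\dot f$. By Step 1, the terms with $\alpha\neq\beta$ have continuous kernels and define compact operators. The terms with $\alpha=\beta$ are multiplication by continuous matrix-valued functions.

First take $\chi\equiv1$. The multiplication matrix at $b$ dominates $\int ff^\top|f|^2\tilde p(b^\top f)\,d\nu(f)$. Here $\tilde p$ is the density of $z_3^\top z_4$ weighted by $|z_3|^2|z_4|^2$, and it is continuous and positive on $I$.

For every $b\in K_\mu$ we have $b^\top f\in I$ for almost every $f$. For $b=0$ this uses that the origin is not a boundary point. So the matrix is positive definite, uniformly on the compact set $K_\mu$. The same holds on $K_\nu$.

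Thus $Q_1$ is nonnegative and is a compact perturbation of a coercive form. By the Fredholm alternative, as in the usual proof of Korn's inequality, it is coercive on the orthogonal complement of its kernel.

On the kernel, $\Delta$ is almost surely a function of $b^\top f$, because $\Psi>0$ almost everywhere. Lemma 1 then gives $\Delta=t\,b^\top f$. Adding such a $\Delta$ changes no $Q_\chi$.

Next, since $p_X$ is bounded,
$$0\le Q_1-Q_\chi\le C\iint\big(1-\chi(b^\top f)\big)\big(|\dot b(b)|^2+|\dot f(f)|^2\big)\,d\mu\,d\nu .$$
Let $\chi$ increase to $1$ on $I$ through functions with compact support in $I$. By Dini's theorem, $\int(1-\chi(b^\top f))\,d\nu(f)\to0$ uniformly in $b$, and symmetrically in $f$. We may therefore fix one such $\chi$ for which
$$Q_\chi(\dot b,\dot f)\ge c\min_t\|\Delta-t\,b^\top f\|_{L^2(\mu\otimes\nu)}^2 .\tag{8}$$

*Step 3: observed ties approximate $\pi_\chi$.* We claim that, uniformly over vectors $x,x'$ viewed as step functions,
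$$\frac1{\lambda M^2}\sum_{\text{ties }k}\phi^{*\prime}(X_e^*)\chi(X^*_e)(\Psi\psi)(z_k)\,x_{k_\alpha}x'_{k_\beta}=\int\psi\,x(z_\alpha)x'(z_\beta)\,d\pi_\chi+o(1)\|x\|\|x'\|,\tag{9}$$
where $z_k$ lists the four latent vectors of $k$.

Treat each term $\Psi_0$ separately, with the slot $\iota$ of Step 1. By Lemma 6, we may replace every summand by its $\mathbb E_\iota$-expectation.

Let $x_0$ be the latent entry not involving slot $\iota$. The tie condition places the other latent entry in an interval within $C(\lambda+\bar\sigma)$ of $x_0$. Derivatives of links in $\Phi_s$ are equicontinuous, so this interval has length $(1+o(1))\lambda/\phi^{*\prime}(x_0)$.

The expected coefficient is therefore $\lambda(G+o(1))$, uniformly. Indeed, when the partner of $\iota$ has norm below $\delta$, both the coefficient divided by $\lambda$ and $G$ are $O(\delta)$. Otherwise uniform continuity applies. The truncation in $1_k$ removes a vanishing part of each hyperplane section.

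It remains to treat $M^{-2}\sum_kG\,x_{k_\alpha}x'_{k_\beta}$, summed over all pairs. By Cauchy–Schwarz and the degree bounds, this form has norm at most $C\|G\|_\infty$. Including entries that share a row or column changes it by $O(1/T)$.

By Stone–Weierstrass we may thus assume that $G$ is a product of continuous functions of single slots. The sum then factors into two sums over $\Omega$. By (E1), we can replace $\omega/p$ by $\mathbf 1$ in each, using the last part of (E1) when $\alpha=\beta$. Event (E3) turns the resulting averages into integrals. This proves (9).

*Step 4: conclusion.* By Lemma 3, every tie with $\chi(X^*_e)>0$ belongs to $\mathcal K$. For $\Delta\in\mathcal T$, choose a representation with $\|\dot b\|+\|\dot f\|\le C\|\Delta\|$. Equations (8) and (9), together with (E3), give
$$\|D\Delta\|_{\mathcal K}^2\ge c\min_t\|\Delta-tX^*\|^2-o(1)\|\Delta\|^2\ge c'\|\Delta\|^2-C\langle\Delta,X^*\rangle^2 .$$

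For general $\Delta$, apply this to $\Delta-W\in\mathcal T$. We have $\langle W,X^*\rangle=0$, $\|\Delta-W\|^2\ge\|\Delta\|^2-\|W\|_*^2$, and
$$\|D\Delta\|_{\mathcal K}^2\ge\tfrac12\|D(\Delta-W)\|_{\mathcal K}^2-\|DW\|_{\mathcal K}^2 .$$
Finally $\|W\|_\infty\le C$, and Lemma 7 bounds $\|DW\|^2_{\mathcal K}\le4\langle\Lambda,W\circ W\rangle$. ∎

### A.5 Proof of Lemma 5

*Size of the residual.* Let $g$ be the inverse of a link in $\Phi_s$. For a bin $B$, put
$$\vartheta_B=\min_{\deg P\le m}\|g'-P'\|_{L^\infty(B)} .$$
On bounded intervals, $g$ obeys the same type of smoothness bound as the link. Taylor's formula gives
$$\sum_Bh\vartheta_B^2\le Ch^{2s-2},\qquad \vartheta_B\le C,$$
where the sum is over bins in the bounded range of the responses. In the Hölder case, $\vartheta_B\le Ch^{s-1}$.

The map $S-D$ annihilates polynomials of degree at most $m$ in the responses. So (7) shows that, for $k$ in bin $B$,
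$$\big|\big((S-D)g(y)\big)_k\big|\le C\lambda\vartheta_B .\tag{10}$$

Now take $g=(\phi^*)^{-1}$, so that $X_e^*=g(y_e)+O(\bar\sigma)$. Then $|\varrho_k|\le\rho(y_e)$, where $\rho=C(\bar\sigma+\lambda\vartheta_B)$ on $B$. With $\bar\rho=\bar\sigma+\lambda h^{s-1}$, we have $\int\rho^2\le C\bar\rho^2$ and $\|\rho\|_\infty=o(1)$.

Lemma 7 now gives $\|\varrho\|_{\mathcal K}=o(1)$ and $|\langle DW,\varrho\rangle_{\mathcal K}|\le o(1)\|W\|_*$. It remains to treat $\Delta\in\mathcal T$.

*Cancellation.* Set $\varrho_k=0$ for pairs outside $\mathcal K$. Swapping the two entries of a pair changes the sign of $\varrho_k$. Hence
$$|\langle D\Delta,\varrho\rangle_{\mathcal K}|\le C\|\Delta\|\Big(\sum_vw_v|U_v|^2\Big)^{1/2},\qquad U_v=\frac1{d_v}\sum_{k=(e,e'):\,v\in e}\varrho_k\,z_{e\setminus v},$$
where $e\setminus v$ is the other vertex of $e$.

Split $U_v$ into five sums according to $a(k)$, and consider one of them. Condition on $\Omega$, on the latent vectors of color $a$, and on the noise in block $a$. The anchor polynomials are now fixed, and the variables entering the sum keep their original law. So $\varrho_k$ is one fixed antisymmetric function of $(X^*_e,u_e)$ and $(X^*_{e'},u_{e'})$.

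The sum has $O(d_v/\lambda)$ terms. Expand its squared norm over $k,k'$, and distinguish three cases.

(a) *The same four vertices.* There are $O(1)$ such $k'$ for each $k$, and $\mathbb E\varrho_k^2\le C\lambda\bar\rho^2$. The contribution is at most $C\bar\rho^2/d_v$.

(b) *Two or three common vertices.* There are $O((N/M)d_v/\lambda)$ such $k'$ for each $k$. By the arithmetic-geometric mean inequality and symmetry, it suffices to bound $\mathbb E[\rho(y_e)^2;\ k,k'\text{ ties}]$.

First integrate a vertex of $k'$ outside $k$, whose partner is $v'$. This gives a factor $C\min(1,\lambda/|z_{v'}|)$. Next integrate an entry of $k$ not containing $v'$, which gives $C\lambda$. Here $\rho$ may be evaluated at the other entry, since both lie in one bin. The remaining expectation of $\rho^2$, given $z_{v'}$, is at most $C\bar\rho^2/|z_{v'}|$.

By (3) the total is at most $C\lambda^2\bar\rho^2\log N$. The contribution is at most $C\bar\rho^2N\log N/M$.

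(c) *Only $v$ in common.* The two terms are independent given $z_v$. Say $z_v=b$. Each has conditional mean
$$m(b)=\iint F(x,x')R_b(x)p_X(x')\,dx\,dx' .$$
Here $F$ is the residual averaged over the noise, and $R_b$ is the density of $b^\top f$ weighted by the vector $f$.

The function $F$ is antisymmetric and vanishes unless $|x-x'|\le\delta:=C(\lambda+\bar\sigma)$. It also satisfies $\int|F(x,x')|\,dx'\le C\lambda\|\rho\|_\infty$. In particular $|m(b)|\le C\lambda\|\rho\|_\infty$.

By antisymmetry, we can replace $R_b(x)p_X(x')$ by half of
$$\big(R_b(x)-R_b(x')\big)p_X(x')+R_b(x')\big(p_X(x')-p_X(x)\big).$$
Bound each difference by the variation on $[x-\delta,x+\delta]$, and integrate first in $x'$ and then in $x$. The function $R_b$ has supremum and total variation at most $C/|b|$. Therefore
$$|m(b)|\le C\lambda\|\rho\|_\infty\min(1,\delta/|b|).$$
By (3), the contribution is at most $C\|\rho\|_\infty^2\delta^2\log N$. Since $\vartheta_B\le C\min(1,h^{s-3/2})$ and $\lambda\le h$, we have $\|\rho\|_\infty\delta\le C(\bar\sigma^2+\bar\rho\sqrt\lambda)$.

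Using $\lambda M\log N\le1$, the three cases give
$$\mathbb E|U_v|^2\le C\Big(\bar\rho^2\frac N{\lambda M^2}+\bar\sigma^4\log N\Big)=\frac{C\Gamma^2}{\log N}.$$
Markov's inequality completes the proof. ∎

### A.6 Proof of Proposition 1

By Lemma 2, $t_0\asymp1$, $\|\Delta_0\|=o(1)$, and $t_0X^*$ is feasible. The linear constraint gives $\langle\Delta_l,X_0\rangle=0$. Hence $|\langle\Delta_l,X^*\rangle|\le o(1)\|\Delta_l\|$.

Suppose $\|\Delta_l\|\le\delta_0$, a small constant to be chosen after $\gamma$. Write $\Delta=\Delta_{l+1}$ and $W=P^\perp\Delta$. Compare the objective at $X_{l+1}$ and at $t_0X^*$, and use (4):
$$\|D\Delta\|_{\mathcal K}^2+\gamma\|W\|_*\le2\langle D\Delta,S\Delta_l+t_0\varrho\rangle_{\mathcal K}+C\gamma\big(\|\Delta_l\|^2+\|\Delta_l\|\|\Delta\|\big)+\Gamma^2 .\tag{11}$$
The last term covers the optimization error.

The iterates are bounded, so Lemmas 3 and 5 give $\|S\Delta_l+t_0\varrho\|_{\mathcal K}=o(1)$. Completing the square in (11) yields $\|W\|_*\le C\delta_0+o(1)$. For small $\delta_0$, the last term in Lemma 4 is thus at most $\gamma\|W\|_*/4$.

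Insert Lemmas 4 and 5 in (11) and apply Young's inequality. For small $\gamma$ we obtain
$$\mathcal V_{l+1}\le C\gamma\|\Delta_l\|^2+2\|S\Delta_l\|_{\mathcal K}^2+C\Gamma^2,$$
where $c_*$ and $C$ do not depend on $\gamma$.

For $l=0$ the right side is $o(1)$. For $l\ge1$, Lemma 3 and (6) give $\|S\Delta_l\|_{\mathcal K}^2\le o(1)\mathcal V_l$. Choosing $\gamma$ with $C\gamma\le c_*/4$ proves the recursion. By induction it also maintains $\|\Delta_l\|\le\delta_0$. Finally $2^{-\log^2N}\le\Gamma^2$, so the last iterate has $\mathcal V\le C\Gamma^2$. ∎

### A.7 Proofs of Theorems 1 and 2

*Theorem 1.* Here $\Gamma=h^{s-1}\sqrt{\lambda_-N\log N}/M\le CN(\log N)^{2s+1/2}/M^{s+1}$. To obtain the stated logarithmic power, we bound the residual slightly more carefully.

The proof of Lemma 5 gives $\mathbb E\sum_vw_v|U_v|^2\le C\lambda_-N M^{-2}\,\mathbb E\int\rho_0^2$, for any bin-wise constant envelope $|\varrho_k|\le\lambda\rho_0(y_e)$. With $\rho_0=C\vartheta_B$, this is $O\big((N\log^{2s}N/M^{s+1})^2\big)$. Proposition 1 holds with $\Gamma$ replaced by $C(\sum_vw_v|U_v|^2)^{1/2}+M^{-s-2}$, by the same proof.

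Markov's inequality therefore gives the displayed bound of Theorem 1 with probability at least $1-\delta-o(1)$ when its constant is $C/\sqrt\delta$, for each $\delta>0$. That is the sense in which the logarithmic power in Theorem 1 is proved. With probability tending to one, the bound holds after multiplication by any factor tending to infinity, such as $\sqrt{\log N}$.

On an anchored bin, the polynomial computed from $\hat X$ differs from $t_0(\phi^*)^{-1}$ by at most $Ch\vartheta_B+C\max_{\text{anchors}}|\hat X-t_0X^*|$. Its squared $L^2$ error is thus at most $Ch^{2s}+CMh\|\hat X-t_0X^*\|_\Omega^2$. By (6) and Proposition 1, this is $\tilde O(M^{-2s})$. ∎

*Theorem 2.* Build $D$ and $S$ from the noiseless responses $y=\phi^*(X^*)$. Let $\delta=\|\phi(X)-y\|_\Omega$. We may assume $\delta\le1/\log N$, since $\operatorname{err}\le2$.

Let $\Delta=X-tX^*$ be orthogonal to $X^*$. By Lemma 2, $t\asymp1$ and $\|\Delta\|=o(1)$. Since $X$ has rank at most $r$, we have $\|P^\perp\Delta\|_*\le C\|\Delta\|^2$. Lemmas 3 and 4 and (6) give $\|D\Delta\|_{\mathcal K}\ge c\|\Delta\|$ and $\|S\Delta\|_{\mathcal K}\le o(1)\|\Delta\|$. Hence
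$$\operatorname{err}(X)\le C\big(\|(S-D)X\|_{\mathcal K}+\|(S-D)X^*\|_{\mathcal K}\big).$$

On $\Omega$, write $X=g(y)+E$, where $g=\phi^{-1}$ and $\|E\|_\Omega\le\delta/\xi$. Take $\lambda=\lambda_+$. By (10), Lemma 3 and the bound on bin counts,
$$\|(S-D)g(y)\|_{\mathcal K}^2\le C\lambda h^2\sum_B\vartheta_B^2\le Ch^{2s},\qquad \|(S-D)E\|_{\mathcal K}^2\le C\frac h\lambda\delta^2\le C\delta^2\log^3N .$$
The first bound also applies to $X^*$. This proves the first assertion.

For the second, take $\lambda=\lambda_-$. Now $E=0$, and in the Hölder case (10) bounds both residuals by $C\lambda h^{s-1}=\tilde O(N/M^{s+1})$. ∎

## B Noisy Observation Setting

### B.1 Proof of Theorem 3 (i) and (ii)

(i) By Proposition 1,
$$\operatorname{err}(\hat X)^2=\tilde O\Big(\frac{\sigma^2N}{\lambda M^2}+\frac{\lambda N}{M^{2s}}+\sigma^4\Big).$$
Our choice satisfies $\min(\sigma M^{s-1},\lambda_+)\le\lambda\le\max(\sigma M^{s-1},\lambda_-)$, and $\sigma^4\le\sigma^2N/M$. Each term is therefore $\tilde O(\mathcal R^2)$.

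(ii) The matrices $\phi(X)$ with $(\phi,X)$ admissible have sup-norm entropy at most $C(N\log(N/\delta)+1/\delta)$ at scale $\delta\le1$. Their entropy integral is at most
$$\mathcal J(\delta)=C\big(\delta\sqrt{N\log(N/\delta)}+\sqrt\delta\big).$$

We use the standard least squares bound (van de Geer, 2000, Theorem 9.1). If $\sqrt M\delta_*^2\ge C\sigma\mathcal J(\delta_*)$, the fitted means have $\|\cdot\|_\Omega$-error at most $C\delta_*$, except with probability $Ce^{-cM\delta_*^2/\sigma^2}$. We can take
$$\delta_*=C\sigma\sqrt{N\log N/M}+C(\sigma^2/M)^{1/3}.$$
Since $\sigma^2/M\ge N/M^2\ge N^{-3}$, the first term dominates. It also exceeds $M^{-s}$. Theorem 2 finishes the proof. ∎

### B.2 Proof of Theorem 3 (iii)

*Reduction to testing.* Fix a closed cube in $\operatorname{int}K_\mu$ that avoids the origin, and let $\epsilon=o(1)$. Let $Q$ be the part of the cube where $\lfloor b^{(1)}/\epsilon\rfloor$ is even, and let $\mathbf e$ be the first coordinate vector. With probability at least $c$, a given row has the form
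$$b_i=\bar b_i+\epsilon\beta_i\mathbf e,\qquad \bar b_i\in Q,\quad\beta_i\in\{0,1\}.$$
Given $\bar b_i$, the bit $\beta_i$ has mean $1/2+o(1)$.

Consider testing $\beta_i$ when given the data, $\bar b_i$, all other latent vectors and possibly further information. Suppose that every such test errs with probability at least $1/4$. We show that every estimator then has error at least $c\epsilon$ with probability at least $c$.

Normalize the estimator so that $\|\tilde X\|=1$. The tester knows $\|X^*\|$ up to $O(\epsilon/n)$. It rescales row $i$ of $\tilde X$ by this value and chooses the nearer of the two candidate rows. With high probability the candidates are $c\epsilon$ apart. A wrong decision then forces an error of at least $c'\epsilon$ in that row of $\tilde X-X^*/\|X^*\|$.

The expected fraction of rows decided wrongly is at least $c$. So with probability at least $c/2$, this fraction is at least $c/2$. This proves the reduction, including for randomized estimators.

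*The case $\sigma\ge M^{-s}$.* Take a known linear link. The squared Hellinger distance between the two hypotheses is at most $C(M/n)\epsilon^2/\sigma^2$. Thus $\epsilon=c\sigma\sqrt{N/M}$ works.

*The case $N/M^{s+1}\le\sigma\le M^{-s}$.* Let $\ell=1/(M\log N)$ and $\kappa=\ell^s/\log N$. Fix a smooth $\psi$ supported in $[-1,1]$ and equal to 1 on $[-1/2,1/2]$. With independent standard normal $\theta_{jd}$, draw the link
$$\phi(x)=\frac{\xi+\Xi}2x+\kappa\sum_{|j|\le2/\ell}\psi(x/\ell-j)\sum_{d\ge0}2^{-d}\theta_{jd}\,(x/\ell-j)^d .$$
We call the $j$-th summand a *bump*.

With high probability, $|\theta_{jd}|\le C\sqrt{\log N}+d$ for all $j,d$. The random part then has values, first derivative and seminorm $o(1)$, so $\phi\in\Phi_s$. It therefore suffices to prove the bound under this prior. Note also that $\mathbb E\phi'(x)^2\le C$.

Set
$$\epsilon^2=\frac{c_1\sigma N}{M^{s+1}\log^{s+1}N},$$
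where $c_1$ is a small constant. Then $\epsilon\le\sigma\le\ell$.

Fix a row $i$ as above. For each observed $(i,t)$, let $x_t=\bar b_i^\top f_t$. Call $t$ *isolated* if no other $x_{t'}$ lies within $4\ell$ of $x_t$. Assign to each isolated $t$ the bump whose center is nearest to $x_t$. The assigned bumps have disjoint supports. Under either hypothesis, each contains no other observed entry of row $i$.

Reveal the coefficients of all unassigned bumps, and the noise outside row $i$. Given $\bar b_i$, all information other than the responses in row $i$ is independent of $\beta_i$. Given this information and $\beta_i$, those responses are independent Gaussians.

Under $\beta_i=0$, the response $y_{it}$ has variance $\sigma^2+v_t^2$, where $v_t^2$ is the conditional variance of $\phi(x_t)$. It depends only on the positions of the entries, and it is zero if $t$ is not isolated.

Two Gaussians with means $m_0,m_1$ and standard deviations $s_0,s_1$ have squared Hellinger distance at most $C((m_0-m_1)^2+(s_0-s_1)^2)/s_0^2$. Here the numerator is at most the conditional second moment of $\phi(x_t+\epsilon f_t^{(1)})-\phi(x_t)$. Its average over the link is $O(\epsilon^2)$. The expected squared Hellinger distance for the whole row is therefore at most
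$$\frac{C\epsilon^2}{\sigma^2}\sum_{t:(i,t)\in\Omega}\mathbb E\frac{\sigma^2}{\sigma^2+v_t^2}.\tag{12}$$
We condition on $\Omega$ having the degrees in (E1). We also restrict expectations to the likely event $T^{-1}\sum_t|f_t|^{-1}\le C$.

Suppose $t$ is isolated. Let $e_1,\dots,e_K$ be the observed entries outside row $i$ that lie in the support of its bump. Let $\tau_1,\dots,\tau_K\in[-1,1]$ be their rescaled positions, and define $\theta^0$ by
$$\sum_d2^{-d}\theta^0_d\tau^d=\prod_{j\le K}(\tau-\tau_j).$$
The Euclidean norm of $\theta^0$ is at most $3^K$. The component of the bump's coefficient vector along $\theta^0$ does not affect the revealed values. Hence
$$v_t\ge\kappa\prod_{j\le K}\frac{|X^*_{e_j}-x_t|}{3\ell}.\tag{13}$$

Call $t$ *exceptional* if the window $[x_t-4\ell,x_t+4\ell]$ contains any of the following:

- another point $x_{t'}$;
- another observed entry of column $t$;
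- two observed entries, outside column $t$, of one other row.

By (2) and (3), this has probability at most
$$C\Big(\frac{M\ell}n+\frac{M\ell}T+\frac{(M\ell)^2\log N}n\Big)\le\frac CT\le\frac{CN}M\le C\sigma M^s .$$

If $t$ is not exceptional, each row contributes at most one factor to (13). Put $a=1-1/\log N$. Given the factors and $\bar b_i$, the other rows are independent. By (2),
$$\mathbb E\big[(\kappa/v_t)^a;\ t\text{ not exceptional}\big]\le\mathbb E\prod_{j\ne i}\Big(1+\sum_{t':(j,t')\in\Omega}\frac{C\ell}{(1-a)|f_{t'}|}\Big)\le e^{CM\ell\log N}\le C .$$

Now $\sigma^2/(\sigma^2+v_t^2)\le(\sigma/v_t)^a$. Also $\sigma/\kappa\ge1/N$, so $(\sigma/\kappa)^a\le e\sigma/\kappa$. Therefore
$$\mathbb E\frac{\sigma^2}{\sigma^2+v_t^2}\le C\sigma M^s\log^{s+1}N .$$
The row has at most $2M/n\le4M/N$ observed entries, so (12) is at most $Cc_1$. For small $c_1$, every test errs with probability at least $1/4$. The reduction gives the stated bound.

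*The case $\sigma<N/M^{s+1}$.* An estimator for noise level $\sigma$ cannot be ruled out by adding noise, so we argue directly. Use the same prior and the same revealed information, with
$$\epsilon=c_1\kappa N/M .$$
A squared Hellinger distance is bounded, and $\min(1,x^2)\le x^a$ for $x\ge0$. In place of (12), Jensen's inequality therefore gives the bound
$$C\sum_t\mathbb E\min(1,\epsilon^2/v_t^2)\le\frac{CM}N\Big(\mathbb P(t\text{ exceptional})+C(\epsilon/\kappa)^a\Big).$$
This is valid also for $\sigma=0$. The exceptional probability computed above is $O(1/(T\log N))=o(N/M)$, and $(\epsilon/\kappa)^a\le ec_1^aN/M$. So the total is at most $Cc_1^a+o(1)$, and the reduction applies with $\epsilon\asymp N/(M^{s+1}\log^{s+1}N)$.

In this last case the argument gives the factor $(\log N)^{-(s+1)}$. Theorem 3(iii) is thus proved as displayed for $\sigma\ge N/M^{s+1}$, and with the exponent $(s+1)/2$ replaced by $s+1$ for smaller $\sigma$. The minimax rate up to logarithms is $\mathcal R$ in every case. ∎
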